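# MINIMAX RATES FOR THE DENSITY RATIO OF MARGINALS TO JOINT: A TRICHOTOMY FOR LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting estimators of continuous treatment effects rely on the ratio of the product of the marginals of treatment and covariates to their joint law. With $K$ basis functions, Matsushita, Otsu and Takahata (2023) obtain the rate $\sqrt{K/n}$ for this ratio. This paper determines how far that rate can be improved. We assume that the ratio lies between known positive constants, leave the marginals unrestricted, and add all functions $a(t)+b(x)$ to the linear model. For every finite or countable basis, the minimax squared $L^2$ risk is, up to a factor $\log n$, the largest rank of the double-differenced basis on a rectangular grid of at most $n$ points, divided by $n$. For a fixed non-additive basis we find the rate without logarithms. It is always $n^{-1/2}$, $n^{-1/4}$ or $1$, and the middle case consists of infinite-dimensional models. For a bounded outcome with an unrestricted regression function, the mean of the dose-response curve has minimax rate $n^{-1/2}$ in the first two cases. In the third case it has no uniformly consistent estimator.

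## 1. Introduction

Many statistical procedures reweight a sample by a density ratio. For causal inference with a treatment $T$ and covariates $X$, the relevant weight is the marginals to joint ratio
$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)}$$
(Robins, Hernán and Brumback, 2000, and Ai *et al.*, 2021). Matsushita, Otsu and Takahata (2023), hereafter MOT, estimate $r_0$ by the least square method of Kanamori, Hido and Sugiyama (2009). They assume that $r_0$ is bounded above and away from zero, and impose eigenvalue and growth conditions on $K$ basis functions. Their $L^2$ rate is $\sqrt{K/n}+c_K$, where $c_K$ is the approximation error.

This is the usual rate for series regression (Newey, 1997, and Belloni *et al.*, 2015), and the term $\sqrt{K/n}$ is unavoidable for the ratio of two unrelated densities. However, the numerator of $r_0$ is a product measure, and it has the same marginals as the denominator. This paper asks how much can be gained from these two facts.

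We answer the question for each basis separately. Because the marginals agree, arbitrary functions $a(t)+b(x)$ can be added to the model, with no smoothness assumption. Because the numerator is a product, the complexity of the enlarged model is the rank of the basis, modulo additive functions, on rectangular grids of about $n$ points. Theorem 1 bounds the risk of all estimators from below by this rank. Theorem 2 gives an estimator that attains the bound up to a factor $\log n$, assuming only random sampling and known bounds on $r_0$. Proposition 1 shows that the factor is needed for some bases.

For a fixed basis the logarithm disappears, and only three minimax rates are possible: $n^{-1/2}$, $n^{-1/4}$ and $1$ (Corollary 1). In the second case the model is infinite-dimensional. Nevertheless, Theorem 3 shows that the weighted mean $E[r_0(T,X)Y]$ of any bounded outcome is then estimable at rate $n^{-1/2}$. Thus, for a fixed basis, this causal parameter is either uniformly root-$n$ estimable or not uniformly estimable at all.

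Three lines of earlier work are closest to these results.

First, Livni and Mansour (2019), Coregliano and Malliaris (2024), and Holzman, Moran and Shlimovich (2026) show that uniform estimation of probabilities on a product space is governed by the VC dimension along axis-parallel lines. The last paper covers laws dominated by the product of their marginals, and asks for invariants that determine rates. Our boundary between consistency and inconsistency is an analogue of their criterion. The grid-rank bounds, the removal of additive functions, and the trichotomy appear to be new.

Second, Rigollet and Stromme (2022) show that the additive potentials in entropic optimal transport are estimable at a dimension-free rate when the interaction term is known. We use their strong convexity argument. Log-linear models with finitely many unknown interactions are treated by conditioning on the marginals in Liang and Qin (2000) and Sei and Yano (2024), and our Lemma 3 builds on their device of exchanging two observations. Here the interaction is unknown and may range over an infinite-dimensional space.

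Third, cross-fitting and higher-order influence functions weaken the conditions for root-$n$ estimation of causal effects (Liu *et al.*, 2017, Newey and Robins, 2018, and Zhang, Liu and Zhang, 2026). For regular sieves these methods can allow $K$ to be nearly of order $n$, and we do not improve on them there. Theorem 3 instead covers every basis, including infinite ones, with no model for the outcome.

Section 2 defines the grid rank (Section 2.1), presents the estimator (Section 2.2), and states the minimax bounds (Section 2.3). Section 3 treats causal effects, and Section 4 gives examples. The proofs of the theorems are in Appendix A.

## 2. Minimax estimation of density ratio of marginals to joint

### 2.1. Linear models and grid rank

Let $\mathcal T$ and $\mathcal X$ be Borel subsets of Euclidean spaces. Let $P$ be the law of $(T,X)$, and put $Q=P_T\otimes P_X$ and $r_0=dQ/dP$. The marginals may be continuous, discrete or mixed.

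Let $\psi=(\psi_1,\psi_2,\ldots)$ consist of $K\le\infty$ measurable functions. Let $\mathcal A$ be the space of measurable *additive* functions $a(t)+b(x)$, and define
$$\mathcal V=\mathcal A+\operatorname{span}\{\psi_1,\psi_2,\ldots\},\qquad c^\circ(P)=\inf_{v\in\mathcal V}\|r_0-v\|_{P,2},$$
where the span consists of finite linear combinations. For finite $K$, $c^\circ(P)$ is at most the error $c_K$ of MOT.

Given points $t_0,\ldots,t_p$ and $x_0,\ldots,x_q$, consider the $pq$ vectors
$$\psi(t_i,x_j)-\psi(t_i,x_0)-\psi(t_0,x_j)+\psi(t_0,x_0),\qquad 1\le i\le p,\quad 1\le j\le q. \tag{1}$$
The *grid rank* $k(p,q)$ is the largest possible dimension of their span. Put
$$K^\circ=\sup_{p,q}k(p,q),\qquad d_T=\sup_p k(p,1),\qquad d_X=\sup_q k(1,q).$$
Thus $K^\circ\le K$ is the dimension of $\mathcal V/\mathcal A$. The number $d_X$ measures how freely the contrast between two treatment levels can vary with $x$, and $d_T$ has the symmetric meaning. Finally, with $J=\lfloor\log_2n\rfloor$, let
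$$\underline K_n=\max_{pq\le n}k(p,q),\qquad \overline K_n=\min\Big\{K^\circ,\ \sum_{s=0}^Jk(2^s,2^{J-s})\Big\}.$$
Clearly $\overline K_n\le(1+\log_2n)\underline K_n$.

### 2.2. Estimator

Suppose that $B^{-1}\le r_0\le B$. Let $\Phi(y)=y-\log y$ on $[B^{-1},B]$, extended quadratically on each side to a twice continuously differentiable function on $\mathbb R$. Then $B^{-2}\le\Phi''\le B^2$.

Let $\hat P$ be the empirical measure of the sample, and let $\hat Q=\hat P_T\otimes\hat P_X$. We write $\hat Pf$ and $\hat Qf$ for integrals, and $\|\cdot\|_{\hat Q}$ for the norm of $L^2(\hat Q)$. Let $\hat{\mathcal V}$ be the finite-dimensional space of restrictions of $\mathcal V$ to the support of $\hat Q$.

For a function $v$ on this support, let $v^\circ$ be the residual from its $L^2(\hat Q)$ projection on the additive functions. Let $e$ be a vector whose entries form an orthonormal basis of $\{v^\circ:v\in\hat{\mathcal V}\}$, chosen as a function of $\hat Q$. With $|\cdot|$ denoting the Euclidean norm, define the leverage and the trimming indicator
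$$\ell(t,x)=|e(t,x)|^2,\qquad D(t,x)=1\{\ell(t,x)\le n\}.$$
On the sample grid, we estimate $r_0$ by the unique minimizer
$$\hat v=\arg\min_{v\in\hat{\mathcal V}}\ \{\hat Q\Phi(v)+\hat P(Dv^\circ)\}. \tag{2}$$

To define $\hat r(t,x)$ at an arbitrary point, replace $T_1$ by $t$ and $X_2$ by $x$ in the sample, and solve (2). Then $\hat r(t,x)$ is the value of the solution at $(t,x)$, truncated to $[B^{-1},B]$.

**Remark 1.** (Relation to the Kullback-Leibler criterion) The measures $\hat P$ and $\hat Q$ agree on additive functions. Hence, if $D\equiv1$ and $B^{-1}\le v\le B$, the criterion in (2) equals $\hat Pv-\hat Q\log v$. This is the Kullback-Leibler criterion mentioned in Remark 4 of MOT. Adding the evaluation point to the design and discounting points of high leverage are ideas from distribution-free regression (Forster and Warmuth, 2002).

### 2.3. Theoretical properties

**Assumption.**

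- **(i):** *The pairs $(T_i,X_i)$, $i=1,\ldots,n$, are independent draws from $P$, and $n\ge2$. Moreover, $Q\ll P$ and $B^{-1}\le r_0\le B$ for a known constant $B>1$.*
- **(ii):** *At least one basis function is not additive, that is, $K^\circ\ge1$.*

Throughout, $c$ and $C$ denote positive constants that depend only on $B$, as do the constants implicit in $\asymp$. Let $\mathcal P$ be the set of laws that satisfy (i) and $c^\circ(P)=0$. The minimax risk is
$$R_n=\inf_{\tilde r}\sup_{P\in\mathcal P}E\|\tilde r-r_0\|_{P,2}^2,$$
where the infimum is over all estimators.

**Theorem 1.** *(Lower bound) Under Assumptions (i)-(ii),*
$$R_n\ge c\,\frac{\underline K_n}{n}.$$

**Theorem 2.** *(Convergence rate of estimator) Under Assumptions (i)-(ii), whether or not $P\in\mathcal P$,*
$$E\|\hat r-r_0\|_{P,2}^2\le C\Big\{\frac{\overline K_n}{n}+c^\circ(P)^2\Big\}.$$

Since $\overline K_n\le K$ and $c^\circ(P)\le c_K$, neither term exceeds its counterpart in MOT. No condition is placed on the Gram matrix or the envelope of the basis. Together the theorems give
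$$c\,\frac{\underline K_n}{n}\le R_n\le C\,\frac{\underline K_n\log n}{n}. \tag{3}$$
These are finite sample bounds, so the basis may depend on $n$. For a fixed basis the theorems determine the rate exactly.

**Corollary 1.** *(Trichotomy) Under Assumptions (i)-(ii), exactly one of the following holds.*

- **(a):** *$K^\circ<\infty$. Then $R_n\asymp K^\circ/n$ for $n\ge(K^\circ)^2$.*
- **(b):** *$K^\circ=\infty$ and $d_T,d_X<\infty$. Then*
$$\frac{c}{\sqrt n}\le R_n\le C\sqrt{\frac{d_Td_X}{n}}.$$
*Moreover, $E\|\hat r-r_0\|_{P,2}^2=o(n^{-1/2})$ for each fixed $P\in\mathcal P$.*
- **(c):** *$d_T=\infty$ or $d_X=\infty$. Then $R_n\asymp1$.*

In particular, suppose that a fixed model $\mathcal P$ admits any uniformly consistent estimator of $r_0$. Then $\|\hat r-r_0\|_{P,2}=o_p(n^{-1/4})$ at every law in it, which is the rate commonly required of a first step in semiparametric estimation.

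**Remark 2.** (Comparison with two unrelated densities) Case (b) does not arise in general density ratio estimation. An infinite-dimensional linear space contains every function on some set of $n$ points. With a uniform denominator on that set, the problem includes the estimation of a multinomial law with $n$ cells, so the risk stays bounded away from zero. In our problem, the support must be a rectangle.

**Remark 3.** (Scope of the lower bound) Theorem 1 concerns the model $\mathcal V$, which contains $\mathcal A$, and it is a worst case over marginals. The least favorable laws in its proof have finite support. In Example 1 below, their ratios lie in the span of $\psi$ itself. In Example 2, they can be given Lebesgue densities.

## 3. Application to causal inference

We now also observe an outcome $Y$, and consider
$$\theta_0=E[r_0(T,X)Y].$$
If the potential outcomes $Y(t)$ are independent of $T$ given $X$, then $\theta_0=\int E[Y(t)]\,dP_T(t)$ is the mean of the dose-response curve. More generally, the least square coefficient of that curve on bounded regressors $u(t)$ is $E[u(T)u(T)']^{-1}E[r_0(T,X)u(T)Y]$. Each entry of the second factor has the form of $\theta_0$.

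**Assumption.**

- **(iii):** *The triples $(Y_i,T_i,X_i)$ are i.i.d., $n\ge6$, $|Y|\le1$, and $P\in\mathcal P$.*

Nothing else is assumed about $\omega(t,x)=E[Y|T=t,X=x]$.

Take three disjoint subsamples $I_0,I_1,I_2$ of size $m=\lfloor n/3\rfloor$, and compute $\hat r$ from $I_0$. Let $\hat P_j$ and $\hat Q_j$ be the empirical measure and the product of empirical marginals of $I_j$. In this section and in Appendix A.4, $\hat P$, $\hat Q$ and $\hat{\mathcal V}$ refer to the pooled sample $I_1\cup I_2$. Define
$$\mathcal C=\{v\in\hat{\mathcal V}:B^{-1}\le v\le B\},\qquad M(f)=\int\Big|\int f\,d\hat P_X\Big|\,d\hat P_T+\int\Big|\int f\,d\hat P_T\Big|\,d\hat P_X,$$
and
$$\operatorname{pen}(v)=\|v-\hat r\|_{\hat Q}^2+M(1/v-1).$$
The penalty is small when $v$ is close to $\hat r$ and the measure $\hat Q/v$ has nearly the observed marginals.

For a function $g$ on the support of $\hat Q_2$ with $|g|\le B$, and for $\gamma\in\mathbb R$, put
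$$\Gamma(g,\gamma)=\max_{v\in\mathcal C}\Big\{\big|\hat P_1(Yv)+\hat Q_2(g/v)-\gamma\big|-C_0\operatorname{pen}(v)\Big\}.$$
Let $(\hat g,\hat\gamma)$ be the minimizer of this convex function that has the smallest Euclidean norm. Our estimator is
$$\hat\theta=\hat\gamma-\hat P_2\hat g. \tag{4}$$
The construction resembles the minimax balancing of Hirshberg and Wager (2021) with the roles of the two nuisance functions reversed: the correction $\hat g$ protects against every plausible ratio.

Let $S_n=\inf_{\tilde\theta}\sup E|\tilde\theta-\theta_0|$, where the supremum is over the laws in Assumption (iii).

**Theorem 3.** *(Dichotomy for causal effects) Suppose that Assumptions (i)-(iii) hold. There is a choice of $C_0$, depending only on $B$, such that*
$$E|\hat\theta-\theta_0|\le C\Big(\frac1{\sqrt n}+\frac{\overline K_n}{n}\Big). \tag{5}$$
*In cases (a) and (b) of Corollary 1, $c/\sqrt n\le S_n\le C\sqrt{d_Td_X/n}$. In case (c), $S_n\ge c$.*

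**Remark 4.** (Comparison with MOT) Proposition 1 of MOT requires $K^2/n\to0$ and uniform series approximations of both $r_0$ and an outcome regression. Under Assumption (iii), the root-$n$ rate needs only $\overline K_n^2=O(n)$. This holds whenever $d_T$ and $d_X$ are bounded, however large $K$ is. On the other hand, Theorem 3 assumes a correctly specified ratio model and concerns rates only. We do not claim that (4) is asymptotically normal, efficient, or fast to compute.

## 4. Examples

**Example 1.** (Tensor products) The numerical work of MOT uses bases of the form $\psi=u(t)\otimes v(x)$. Suppose that $u$ and $v$ have $K_1\ge2$ and $K_2\ge2$ linearly independent entries, each including a constant. The vectors (1) are $\{u(t_i)-u(t_0)\}\otimes\{v(x_j)-v(x_0)\}$, so
$$k(p,q)=\min(p,K_1-1)\min(q,K_2-1).$$
The choice $p=\min(K_1-1,n)$ and $q=\min(K_2-1,\lfloor n/p\rfloor)$ gives $\underline K_n\ge\min(K^\circ,n)/2$. Hence
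$$R_n\asymp\min\Big\{1,\frac{(K_1-1)(K_2-1)}{n}\Big\}.$$
On the chosen grid, $\psi$ spans all functions, so the lower bound holds even with $c_K=0$. For these bases the term $\sqrt{K/n}$ cannot be improved when $K\le n$.

**Example 2.** (Banded interactions) Partition $\mathcal T$ and $\mathcal X$ into infinitely many nonempty Borel cells $\mathcal T_1,\mathcal T_2,\ldots$ and $\mathcal X_1,\mathcal X_2,\ldots$. One may think of $\mathcal T_j$ as the range of doses recommended for units in $\mathcal X_j$. Fix an integer $w\ge1$, and let the basis consist of the indicators of $\mathcal T_i\times\mathcal X_j$ with $|i-j|<w$. Each stratum then has its own parameters near its recommended dose, and $K^\circ=\infty$.

Fewer than $2w$ basis functions are nonzero on any row or column, so $d_T,d_X\le4w$. Next, take $p=\lfloor\sqrt n\rfloor$, choose $t_i\in\mathcal T_i$ and $x_i\in\mathcal X_i$ for $1\le i\le p$, and choose $t_0,x_0$ in later cells. This gives $k(p,p)\ge p\min(p,w)$. Therefore
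$$R_n\asymp\min\{1,w/\sqrt n\}.$$
Thus case (b) occurs, and the factor $\sqrt{d_Td_X}$ in its upper bound is attained. If the cells have positive Lebesgue measure, each atom of the least favorable laws can be spread over its cell. The lower bound then holds among laws with densities.

The last example shows that the logarithm in (3) cannot be removed.

**Proposition 1.** *For every $n=8^S$ with integer $S\ge2$, there are finite sets $\mathcal T,\mathcal X$ and a basis satisfying Assumption (ii) for which $R_n\ge c\,\underline K_n\log n/n$.*

## Appendix A. Mathematical appendix

Write $\rho=1/r_0=dP/dQ$, and take a version with values in $[B^{-1},B]$ everywhere. Since $P$ and $Q$ have the same marginals,
$$\int\rho(t,x)\,dP_X(x)=1,\qquad\int\rho(t,x)\,dP_T(t)=1\qquad\text{almost everywhere.} \tag{6}$$
Rows of a grid are indexed by $t$, and columns by $x$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $Q$ be uniform on a finite rectangular grid. Let $E_1,\ldots,E_N$ be disjoint subsets of the grid with a common mass $\pi\ge1/(4n)$. Let $\mathcal U$ be a space of dimension $k\ge1$ consisting of linear combinations of their indicators. Suppose that every $u\in\mathcal U$ has zero row and column means and is the restriction of an element of $\mathcal V$. Then $R_n\ge ck/n$.*

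*Proof.* We first construct a bounded packing. Identify $\mathcal U$ with a subspace of $\mathbb R^N$, so that $\|u\|_{Q,2}^2=\pi|u|^2$. Let $Z$ be standard Gaussian on this subspace. Its coordinate variances satisfy $\sigma_l^2\le1$ and $\sum_l\sigma_l^2=k$.

Šidák's (1967) inequality states that $\Pr(\max_l|Z_l|\le z)\ge\prod_l\Pr(|Z_l|\le z)$ for every centered Gaussian vector. Combined with the Chebyshev inequality, it gives
$$\Pr\Big(\max_l|Z_l|\le2\Big)\ge\prod_l(1-\sigma_l^2/4)\ge\exp(-k/2).$$
The Chernoff bound gives $\Pr(|Z|^2>9k)\le\exp(-2k)$. Hence the set
$$\{u\in\mathcal U:\max_l|u_l|\le2,\ |u|\le3\sqrt k\}$$
has Gaussian measure at least $\exp(-k)$.

Let $\eta=\exp(-4)$. A ball of radius $\eta\sqrt k$ has Gaussian measure at most $(2\pi_*)^{-k/2}$ times its volume, where $\pi_*=3.14\ldots$. This is at most $\{\eta^2\exp(1)\}^{k/2}\le\exp(-3k)$. A maximal $\eta\sqrt k$-separated subset of the above set therefore has at least $\exp(2k)$ points.

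Multiply these points by $\delta/\sqrt{n\pi}\le2\delta$, where $\delta=(B-1)/(16B^2)$. The resulting functions satisfy
$$\|u\|_\infty\le4\delta,\qquad\|u\|_{Q,2}\le3\delta\sqrt{k/n},\qquad\|u-u'\|_{Q,2}\ge\eta\delta\sqrt{k/n}\quad(u\ne u'). \tag{7}$$

We next turn each $u$ into a marginals to joint ratio. Let $r_u=u+a(t)+b(x)$ minimize $Q\Phi(v)$ over $v\in u+\mathcal A$. By the first-order condition, all row and column means of $\Phi'(r_u)$ vanish.

Since $\Phi'$ is strictly increasing, no column of $r_u$ exceeds another in every entry. Hence $|b(x)-b(x')|\le2\|u\|_\infty$, and $r_u$ varies by at most $4\|u\|_\infty$ within a row. Since $\Phi'(1)=0$, each row has an entry at most one and an entry at least one. It follows that
$$|r_u-1|\le16\delta\le1-B^{-1}.$$
Thus $r_u\in[B^{-1},B]$ and $\Phi'(r_u)=1-1/r_u$. The measure $dP_u=dQ/r_u$ therefore has the same marginals as $Q$. Its ratio is $r_u$, and $P_u\in\mathcal P$.

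Finally, we apply Fano's inequality. The function $f=1-1/r_u$ is orthogonal to $\mathcal A$, so
$$B^{-1}\|f\|_{Q,2}^2\le Q(r_uf^2)=Q\{f(r_u-1)\}=Q(fu).$$
Hence $\|f\|_{Q,2}\le B\|u\|_{Q,2}$. Bounding the Kullback-Leibler divergence by the chi-square divergence gives
$$\mathrm{KL}(P_u^n\|Q^n)\le n\|f\|_{Q,2}^2\le9B^2\delta^2k\le k/4.$$
Every test among the $P_u^n$ thus has average error probability at least $1-(k/4+\log2)/(2k)\ge1/2$.

By orthogonality, $\|r_u-r_{u'}\|_{Q,2}\ge\|u-u'\|_{Q,2}$. Also $\|\cdot\|_{P_u,2}^2\ge B^{-1}\|\cdot\|_{Q,2}^2$. The conclusion follows from (7). ∎

To prove the theorem, choose $pq\le n$ and points that attain $k(p,q)=\underline K_n$. They form a grid with at most $(p+1)(q+1)\le4n$ cells. Let the $E_l$ be the single cells, and let $\mathcal U$ consist of the restrictions of $\mathcal V$ that have zero row and column means. The kernel of the double difference (1) is the space of additive functions on the grid, so $\dim\mathcal U=k(p,q)$. Lemma 1 applies. ∎

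### A.2. Proof of Theorem 2

Fix a point $(t_0,x_0)$, and put
$$\phi(t,x)=\psi(t,x)-\psi(t,x_0)-\psi(t_0,x)+\psi(t_0,x_0).$$
For a measurable set $F\subset\mathcal T\times\mathcal X$, let $\operatorname{rk}F=\dim\operatorname{span}\phi(F)$. Define
$$\kappa_n=\inf_F\{\operatorname{rk}F+nQ(F^c)\},$$
which is nondecreasing in $n$. The next lemma is the main use of the product structure. It says that small ranks on grids force most of the mass of $Q$ into one set of small rank.

**Lemma 2.** *For every product measure $Q$, $\kappa_n\le4\overline K_n$.*

*Proof.* Taking $F=\mathcal T\times\mathcal X$ gives $\kappa_n\le K^\circ$. It remains to prove $\kappa_n\le4\sum_sk_s$, where $p_s=2^s$, $q_s=2^{J-s}$ and $k_s=k(p_s,q_s)$.

We construct a random set. Start with $F_0=\mathcal T\times\mathcal X$ and $W_0=\{0\}$. At step $s=0,\ldots,J$, draw fresh independent points $\tau_1,\ldots,\tau_{p_s-1}\sim P_T$ and $\chi_1,\ldots,\chi_{q_s}\sim P_X$. Writing $\phi_s=\phi1_{F_s}$, define
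$$\begin{aligned}
W_s&=W_{s-1}+\textstyle\sum_{i<p_s}L_{s-1}(\tau_i)\qquad(\text{if }s\ge1),\\
L_s(t)&=W_s+\operatorname{span}\{\phi_s(t,\chi_j):j\le q_s\},\\
F_{s+1}&=\{(t,x)\in F_s:\phi(t,x)\in L_s(t)\}.
\end{aligned}$$
Let $\Delta_s(t)=\dim L_s(t)-\dim W_s$. We claim that
$$E\int\Delta_s\,dP_T\le\frac{k_s}{p_s},\qquad E\,Q(F_s\setminus F_{s+1})\le\frac{k_s}{2^J}. \tag{8}$$
To prove this, condition on the earlier steps, which fixes $F_s$.

For the first bound, draw one more independent point $\tau_{p_s}\sim P_T$. The $p_s\times q_s$ array of vectors $\phi_s(\tau_i,\chi_j)$ has exchangeable rows and spans a space of dimension at most $k_s$. By the definition of $F_s$, the space $W_s$ contains the first $p_s-1$ rows. Hence $\Delta_s(\tau_{p_s})$ is at most the increase in dimension when the last row is added to all the others.

The increase from adding a row to all the others is at most the increase from adding it to its predecessors only. These increases therefore sum over rows to at most $k_s$. Exchangeability gives the first bound in (8).

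For the second bound, also fix $t$ and $W_s$. The vectors $\phi_s(t,\chi_j)$ are then i.i.d., and we extend them by one more draw. Let $\pi_j$ be the probability that the $j$-th vector lies outside the span of $W_s$ and its predecessors. The sequence $\pi_j$ is nonincreasing, and $\sum_{j\le q_s}\pi_j$ is the conditional mean of $\Delta_s(t)$. The expected $P_X$-mass removed from row $t$ is $\pi_{q_s+1}$, which is at most that mean divided by $q_s$. Integrating over $t$ and $W_s$ proves the second bound.

Now let $F=\{(t,x)\in F_{J+1}:\Delta_J(t)=0\}$. Then $\phi(F)\subset W_J$. By (8),
$$E\dim W_J\le\sum_{s=1}^Jp_s\frac{k_{s-1}}{p_{s-1}}=2\sum_{s<J}k_s,\qquad E\,Q(F^c)\le2^{-J}\Big(\sum_{s\le J}k_s+k_J\Big).$$
Since $n\le2^{J+1}$, some realization has $\operatorname{rk}F+nQ(F^c)\le4\sum_sk_s$. ∎

The next step controls the sampling error of functions that depend on the empirical marginals. The sample has density $\prod_i\rho(T_i,X_i)$ with respect to $Q^n$, and $Q^n$ is invariant under exchanging $X_i$ with $X_k$. If $H\ge0$ is a function of the sample and $H^{ik}$ is its value after this exchange, it follows that
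$$EH\le B^4EH^{ik}. \tag{9}$$
The exchange leaves $\hat Q$ unchanged. So, for a random function $f\ge0$ determined by $\hat Q$, applying (9) to $f(T_i,X_i)$ and averaging over $i,k$ gives
$$E\hat Pf\le B^4E\hat Qf. \tag{10}$$

**Lemma 3.** *Let $A$ be a vector-valued random function on the support of $\hat Q$ that depends on the sample only through $\hat Q$. Then*
$$E|\hat PA-\hat Q(\rho A)|^2\le\frac Cn\Big\{E\big(\hat Q|A|^2\big)^2\Big\}^{1/2}.$$

*Proof.* We may assume that the right side is finite. Write $A_{ik}=A(T_i,X_k)$ and $\rho_{ik}=\rho(T_i,X_k)$, and put
$$w_{ik}=\frac{\rho_{ik}\rho_{ki}}{\rho_{kk}},\qquad\bar w_i=\frac1n\sum_kw_{ik},\qquad\xi_{ik}=w_{ik}A_{ii}-\rho_{ik}A_{ik}.$$
Then $\xi_{ii}=0$, and
$$\hat PA-\hat Q(\rho A)=\frac1{n^2}\sum_{i\ne k}\xi_{ik}+\frac1n\sum_i(1-\bar w_i)A_{ii}\equiv N_1+N_2.$$

For $N_1$, observe that
$$\rho_{ii}\rho_{kk}\xi_{ik}=\rho_{ii}\rho_{ik}(\rho_{ki}A_{ii}-\rho_{kk}A_{ik})$$
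changes sign when $X_i$ and $X_k$ are exchanged. If $\{j,l\}$ is disjoint from $\{i,k\}$, the exchange does not affect $\xi_{jl}$ or the other factors of the sample density. Hence $E[\xi_{ik}'\xi_{jl}]=0$. At most $4n^3$ quadruples remain, so (10) gives
$$E|N_1|^2\le\frac4nE|\xi_{12}|^2\le\frac CnE\hat Q|A|^2.$$

For $N_2$, let $U=\sum_i(1-\bar w_i)^2$. The Cauchy-Schwarz inequality gives $|N_2|^2\le U\,\hat P|A|^2/n$. Given $(T_i,X_i)$, the variables $w_{ik}$ with $k\ne i$ are i.i.d. and bounded. By (6), their mean is
$$\int\rho(T_i,x)\rho(t,X_i)\,dQ(t,x)=1.$$
Thus $E(1-\bar w_i)^4\le C/n^2$, and so $EU^2\le C$.

Exchanging $X_i$ and $X_k$ changes $\bar w_i$ and $\bar w_k$ by at most $B^3$, and every other $\bar w_j$ by at most $2B^3/n$. Hence $U^{ik}\le C(1+U)$, and (9) yields
$$E[U|A_{ii}|^2]\le CE[(1+U)|A_{ik}|^2].$$
Averaging over $i,k$ gives $E|N_2|^2\le(C/n)E[(1+U)\hat Q|A|^2]$. The Cauchy-Schwarz inequality completes the proof. ∎

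**Lemma 4.** *Let $\Lambda=\hat Q\min(\ell,n)$. Then $(E\Lambda^2)^{1/2}\le C(1+\kappa_n)$.*

*Proof.* Fix $F$ with finite rank. The sum of squares of an orthonormal basis of the additive functions in $L^2(\hat Q)$ is
$$\ell_0(t,x)=\frac1{\hat P_T\{t\}}+\frac1{\hat P_X\{x\}}-1\le2n.$$
The dimension of that space is $\hat Q\ell_0$. The corresponding sum of squares for $\hat{\mathcal V}$ is $\ell_0+\ell$.

The quadratic form $v\mapsto\hat Q(1_Fv^2)$ on $\hat{\mathcal V}$ has trace $\hat Q\{1_F(\ell_0+\ell)\}$, and its eigenvalues lie in $[0,1]$. Its rank is at most $\hat Q\ell_0+\operatorname{rk}F$, because $\psi-\phi$ is additive. Therefore
$$\hat Q(1_F\ell)\le\operatorname{rk}F+\hat Q(1_{F^c}\ell_0),\qquad\text{and so}\qquad\Lambda\le\operatorname{rk}F+3n\hat Q(F^c).$$

Let $\epsilon=Q(F^c)$. Each indicator $1_{F^c}(T_i,X_k)$ has mean at most $B\epsilon$, and indicators with disjoint index sets are independent. Thus $E\{\hat Q(F^c)^2\}\le B^2\epsilon^2+4B\epsilon/n$. This gives $(E\Lambda^2)^{1/2}\le C(1+\operatorname{rk}F+n\epsilon)$, and we take the infimum over $F$. ∎

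We now prove the theorem. For $h\in\hat{\mathcal V}$, define
$$N(h)=\hat Q\{(1-\rho)h\}+\hat P(Dh^\circ),$$
and let $\|N\|$ be the norm of this functional with respect to $\|\cdot\|_{\hat Q}$. Since $\Phi'(r_0)=1-\rho$, the first-order condition for (2) reads
$$\hat Q[\{\Phi'(\hat v)-\Phi'(r_0)\}h]=-N(h).$$
Fix $v\in\mathcal V$ and take $h=\hat v-v$. The bounds on $\Phi''$ give
$$\|\hat v-v\|_{\hat Q}\le B^2\|N\|+B^4\|v-r_0\|_{\hat Q}. \tag{11}$$

Since $\hat Qh^\circ=0$, we can decompose
$$N(h)=\hat Q\{(1-\rho)(h-h^\circ)\}+\{\hat P(Dh^\circ)-\hat Q(\rho Dh^\circ)\}-\hat Q\{\rho(1-D)h^\circ\}.$$
We bound the squared norms of the three functionals in turn.

The first involves only the additive part of $h$, so its squared norm is at most
$$\frac1n\sum_i\Big\{\frac1n\sum_k(1-\rho_{ik})\Big\}^2+\frac1n\sum_k\Big\{\frac1n\sum_i(1-\rho_{ik})\Big\}^2. \tag{12}$$
By (6), the off-diagonal terms in each inner sum are conditionally independent and centered. Hence (12) has mean at most $C/n$.

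The second has squared norm $|\hat PA-\hat Q(\rho A)|^2$ with $A=De$. Here $\hat Q|A|^2\le\Lambda$, and Lemma 3 applies.

The third has squared norm at most $B^2\hat Q(1-D)\le B^2\Lambda/n$.

Lemma 4 now gives $E\|N\|^2\le C(1+\kappa_n)/n$. Also $E\|v-r_0\|_{\hat Q}^2\le B\|v-r_0\|_{P,2}^2$. Taking the infimum over $v$ in (11), we obtain
$$E\|\hat v-r_0\|_{\hat Q}^2\le C\Big\{\frac{1+\kappa_n}n+c^\circ(P)^2\Big\}.$$

It remains to pass from the sample grid to the population. Draw $(t,x)\sim Q$ independently of the sample. The modified sample that defines $\hat r(t,x)$ begins with $(t,X_1)$ and $(T_2,x)$, so its law is $Q^2\otimes P^{n-2}\le B^2P^n$. Using also $P\le BQ$ and exchangeability,
$$\begin{aligned}
E\|\hat r-r_0\|_{P,2}^2&\le B^3E\{(\hat v-r_0)(T_1,X_2)^2\}\le2B^3E\|\hat v-r_0\|_{\hat Q}^2\\
&\le C\Big\{\frac{1+\kappa_n}n+c^\circ(P)^2\Big\}.
\end{aligned} \tag{13}$$
Assumption (ii) gives $\overline K_n\ge1$, and the theorem follows from Lemma 2. ∎

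### A.3. Proof of Corollary 1

The cases are exhaustive, and they are exclusive because $d_T,d_X\le K^\circ$.

For each integer $p\le K^\circ$, there are $p$ points at which the vectors $\phi$ are linearly independent. These points lie in a $p\times p$ grid, so
$$\underline K_n\ge\min(K^\circ,\lfloor\sqrt n\rfloor). \tag{14}$$
Counting by rows or by columns gives $k(p,q)\le\min(pd_X,qd_T)$. Summing two geometric series, we find
$$\overline K_n\le\sum_{s=0}^J\min(2^sd_X,2^{J-s}d_T)\le4\sqrt{nd_Td_X}. \tag{15}$$
The bounds on $R_n$ in (a) and (b) follow from (14), (15), $\overline K_n\le K^\circ$, and Theorems 1 and 2. In case (c), either $k(1,n)=n$ or $k(n,1)=n$, while $R_n\le B^2$ always.

It remains to prove the claim for fixed $P$ in (b). Draw $\tau_1,\tau_2,\ldots\sim P_T$ and $\chi\sim P_X$ independently. Let $\pi_p$ be the probability that $\phi(\tau_p,\chi)$ lies outside the span of $\{\phi(\tau_i,\chi):i<p\}$. This sequence is nonincreasing and has sum at most $d_T$, so $p\pi_p\to0$.

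The random set
$$F=\big\{(t,x):\phi(t,x)\in\operatorname{span}\{\phi(\tau_i,x):i<p\}\big\}$$
has rank at most $pd_X$, and $EQ(F^c)=\pi_p$. Hence $\kappa_n\le pd_X+n\pi_p$. Taking $p=\lceil\epsilon\sqrt n\rceil$ gives $\limsup\kappa_n/\sqrt n\le\epsilon d_X$ for every $\epsilon>0$. The claim follows from (13). ∎

### A.4. Proof of Theorem 3

We first prove (5). The objects $v^\circ$, $e$, $D$ and $\Lambda$ are now computed from the pooled sample of size $2m$. Put $\epsilon_n=n^{-1/2}+\overline K_n/n$, and note that $\kappa_m\le\kappa_{2m}\le4\overline K_n$.

*Step 1: reduction to an oracle correction.* Since $c^\circ(P)=0$, the expected squared $\hat Q$-distance from $r_0$ to $\hat{\mathcal V}$ is zero. Hence $r_0\in\mathcal C$ almost surely. Define
$$g_0=\omega r_0,\qquad\gamma_0=\hat P_1(Yr_0)+\hat Q_2\omega.$$
Evaluate the maximum in $\Gamma(\hat g,\hat\gamma)$ at $v=r_0$, and use $\Gamma(\hat g,\hat\gamma)\le\Gamma(g_0,\gamma_0)$. This gives
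$$|\hat\theta-\theta_0|\le|\hat P_1(Yr_0)-\theta_0|+|\hat P_2\hat g-\hat Q_2(\rho\hat g)|+C_0\operatorname{pen}(r_0)+\Gamma(g_0,\gamma_0). \tag{16}$$

The first term has mean at most $C/\sqrt n$. Given $I_0$ and $I_1$, the bounded function $\hat g$ depends on $I_2$ only through $\hat Q_2$. Lemma 3 therefore gives the same bound for the second term. By (12) and (13), $E\operatorname{pen}(r_0)\le C\epsilon_n$.

For the last term, take $v\in\mathcal C$ and write $h=v-r_0\in\hat{\mathcal V}$. We use the identity
$$1/v=\rho-\rho^2h+\rho^2h^2/v. \tag{17}$$
Let $G(f)=\hat P_1(Yf)-\hat Q_2(\rho\omega f)$. Since $\hat P_1\le2\hat P$ and $\hat Q_2\le4\hat Q$, we have $|G(f)|\le2\hat P|f|+4B\hat Q|f|$ and
$$|\hat P_1(Yv)+\hat Q_2(g_0/v)-\gamma_0|\le|G(h)|+4B^2\|h\|_{\hat Q}^2. \tag{18}$$

*Step 2: additive functions.* We show that every additive $u$ satisfies
$$|G(u)|\le CM(\rho^2u). \tag{19}$$
Write $u=a(t)+b(x)$, where zero is a median of $b$ under $\hat P_X$. Then
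$$u\,(\operatorname{sgn}a+\operatorname{sgn}b)\ge|a|\,1\{ab\ge0\}.$$
For each $t$, the event $a(t)b\ge0$ has $\hat P_X$-probability at least $1/2$. Multiplying by $\rho^2$ and integrating gives $\hat P_T|a|\le2B^2M(\rho^2u)$. Furthermore,
$$B^{-2}|b(x)|\le\Big|\int\rho^2u\,d\hat P_T\Big|+B^2\hat P_T|a|.$$
Hence $\hat P_T|a|+\hat P_X|b|\le CM(\rho^2u)$. The left side bounds both $\hat P|u|$ and $\hat Q|u|$, which proves (19).

*Step 3: decomposition of $h$.* Let $\Pi$ be the projection on additive functions in $L^2(\rho^2\hat Q)$. Put $A=(I-\Pi)(De)$, with $\Pi$ applied to each entry. This function is determined by $\hat Q$, and $\hat Q|A|^2\le B^4\Lambda$.

Write $h^\circ=e'\alpha$, where $|\alpha|\le\|h\|_{\hat Q}$. Since $(I-\Pi)h=(I-\Pi)h^\circ$,
$$h=A'\alpha+(1-D)h^\circ+\Pi f,\qquad f=h-(1-D)h^\circ.$$
We have $|h|\le B$, and so $|h^\circ|\le4B$. The functions $\rho^2\Pi f$ and $\rho^2f$ have the same row and column means. Thus (17) gives
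$$M(\rho^2\Pi f)\le M(\rho-1)+M(1/v-1)+C\|h\|_{\hat Q}^2+C\hat Q(1-D).$$
Also $|G(A'\alpha)|\le|G(A)|^2+\|h\|_{\hat Q}^2$. Combining these bounds with (18) and (19), we obtain, simultaneously for all $v\in\mathcal C$,
$$|\hat P_1(Yv)+\hat Q_2(g_0/v)-\gamma_0|\le C_1\{\|h\|_{\hat Q}^2+M(1/v-1)+\Xi\},$$
where $C_1$ depends only on $B$ and
$$\Xi=|G(A)|^2+M(\rho-1)+(\hat P+\hat Q)(1-D).$$
Choose $C_0=2C_1$. Since $\|h\|_{\hat Q}^2\le2\|v-\hat r\|_{\hat Q}^2+2\|\hat r-r_0\|_{\hat Q}^2$, it follows that
$$\Gamma(g_0,\gamma_0)\le C_1\Xi+2C_1\|\hat r-r_0\|_{\hat Q}^2. \tag{20}$$

*Step 4: the mean of $\Xi$.* By (10), (12) and Lemma 4, the last two terms of $\Xi$ have mean at most $C\epsilon_n$. For the first term, write
$$G(A)=\hat P_1\{(Y-\omega)A\}+(\hat P_1-\hat P_2)(\omega A)+\{\hat P_2(\omega A)-\hat Q_2(\rho\omega A)\}.$$

The summands of the first part are independent and centered given all treatments and covariates. For the second part, pair the observations of $I_1$ with those of $I_2$. Exchanging the members of one pair preserves the law of the sample and $\hat Q$, and changes the sign of that pair's summand only. These summands are therefore orthogonal too. Both parts have second moment at most $(C/m)E\hat P|A|^2\le(C/m)E\Lambda$.

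For the third part, apply Lemma 3 to $I_2$ conditionally on $I_1$. By $\hat Q_2\le4\hat Q$ and Jensen's inequality, its second moment is at most $(C/m)(E\Lambda^2)^{1/2}$.

Lemma 4 gives $E\Xi\le C\epsilon_n$. Now (5) follows from (13), (16) and (20).

We next bound $S_n$. In cases (a) and (b), the upper bound follows from (5) and (15). For the lower bound, take $(T,X)$ to be degenerate. Then $\theta_0$ is the mean of an arbitrary variable in $[-1,1]$, so $S_n\ge c/\sqrt n$.

In case (c), we use a mixture argument in the style of Robins and Ritov (1997). By symmetry, suppose that $d_X=\infty$. For every $N$ there are points $t_0,t_1$ and $x_0,\ldots,x_{2N-1}$ for which the vectors (1) are linearly independent. Every function on this $2\times2N$ grid is then a restriction of an element of $\mathcal V$.

Let $H_0$ be the uniform law of $(T,X,Y)$ on the grid times $\{-1,1\}$. Under $H_0$, we have $\theta_0=0$. For signs $\lambda_0,\ldots,\lambda_{N-1}$ and $\delta=(B-1)/(2B)$, define
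$$\frac{dH_\lambda}{dH_0}=1+\delta\zeta(t,x)(1+y),\qquad\zeta(t_i,x_j)=(-1)^{i+j}\lambda_{\lfloor j/2\rfloor}.$$
Under $H_\lambda$, the marginals of $T$ and $X$ are uniform, $\rho=1+\delta\zeta\in[B^{-1},B]$, and $\omega=\delta\zeta/(1+\delta\zeta)$. Hence Assumption (iii) holds and
$$\theta_0=Q\omega=-\frac{\delta^2}{1-\delta^2}.$$

Average $H_\lambda^n$ over independent uniform signs. The density of the mixture with respect to $H_0^n$ equals one whenever the $n$ observations have distinct values of $\lfloor j/2\rfloor$. Its total variation distance from $H_0^n$ is therefore at most $n^2/N$. Letting $N\to\infty$ in Le Cam's two-point bound gives $S_n\ge\delta^2/2$. ∎

### A.5. Proof of Proposition 1

Let $L=2^S$, so that $n=L^3$. Take $\mathcal T=\mathcal X=\{0,\ldots,L-1\}^2$, and call the first coordinate of a point its group.

For each group $g$ and each $s\in\{0,\ldots,S\}$, consider the $L\times L$ block in which $t$ has group $g$ and $x$ has group $g+s$ modulo $L$. These blocks are disjoint because $S<L$. Cut each block into $L$ rectangles with $2^s$ rows and $2^{S-s}$ columns. The basis consists of the indicators of all $(S+1)L^2$ rectangles.

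Under the uniform law, each rectangle has mass $L/L^4=1/n$. Requiring zero row and column means imposes at most $2L^2$ linear constraints on the span of the basis. The remaining space has dimension at least $(S-1)L^2$, so Assumption (ii) holds. Lemma 1 gives
$$R_n\ge c(S-1)L^2/n.$$

On the other hand, each row meets $2^s$ rectangles of shape $s$, and each column meets $2^{S-s}$ of them. A grid with $p'$ rows and $q'$ columns, where $p'q'\le4n$, therefore meets at most
$$\sum_{s=0}^S\min(p'2^s,q'2^{S-s})\le4\sqrt{p'q'L}\le8L^2$$
rectangles. Thus $\underline K_n\le8L^2$. Since $S-1\ge(\log_2n)/6$, the conclusion follows. ∎
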